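# Backward Steps Nearly Square the Delay That Delayed Updates Can Tolerate

Claude

*Autonomous unpublished manuscript*

## 1 INTUITIONS

### 1.1 CONNECTION TO DRIFT CORRECTION AND STEPSIZE SCHEDULES

Methods in which $J$ workers take local steps between or during communications are analyzed in Yu et al. (2019); Koloskova et al. (2020); Zhu et al. (2021); Zhou & Pu (2026); Maziane et al. (2026). The source paper proves that $N$ iterations of its delayed update, with delay $t$, attain the rate $O(1/\sqrt{JN})$ of synchronous SGD (SSGD) once $N\gtrsim t^4J^3$. For heterogeneous data, we know of no better threshold for this update. The analysis of Koloskova et al. (2020) gives the same threshold for Local SGD with period $t$, which the source calls the temporally sparse update. Glasgow et al. (2022) prove lower bounds for Local SGD with constant stepsizes on convex problems. Smaller thresholds are known for other updates, which add control variates (Karimireddy et al., 2020) or give up local steps (Stich & Karimireddy, 2020).

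We keep the delayed update and its messages, weaken the assumptions, and lower the threshold from $t^4J^3$ to essentially $t^2J^3$. Only the stepsizes change. Within one delay, each worker walks forward and then backward. The model returns almost to its starting point, but the corrections generated along the way are still in transit. They arrive during the next forward walk and cancel its drift as it occurs. Each repetition improves the cancellation, so the source's error term $(\gamma tL)^2G^2$ becomes $(\gamma tL)^{2m}G^2$ for any chosen $m$, at the cost of terms at most linear in $t$.

We also determine the best rate that any schedule can achieve, for both algorithms of the source. Put

$$\mathcal R(a)=\frac1{\sqrt{JN}}+\frac tN+\min\left\{\Big(\frac aN\Big)^{2/3},\sqrt{\frac t{JN}}\right\}.$$

| Update | Stepsizes | Optimal worst-case squared gradient norm | Threshold for the SSGD rate (large $t$) |
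|---|---|---|---|
| Temporally sparse | any real numbers | $\mathcal R(t)$ | $t^4J^3$ |
| Delayed | any nonnegative numbers | $\mathcal R(t)$ | $t^4J^3$ |
| Delayed | any real numbers | $\mathcal R(\sqrt t)$ | $t^2J^3$ |

The first two rows are tight up to constants. The third is tight up to constants when $t\le N^{1/2-\eta}$ for a fixed $\eta>0$, and up to a factor $\log^2N$ in the error for all $t$. For fixed $J$, the tolerable delay thus grows from $N^{1/4}$ to $N^{1/2-\eta}$. Negative steps are necessary for this gain, and no schedule gives it to Local SGD.

These results concern the two update rules. Among unrestricted methods, minibatch SGD has the optimal threshold $t^2J$ (Lu & De Sa, 2021; Fradin et al., 2025), which we do not improve. We reach its exponent of $t$ and prove that the remaining factor $J^2$ is unavoidable for the delayed update.

Altschuler & Parrilo (2025) accelerate gradient descent through its stepsizes alone. Negative steps appear in min-max optimization (Shugart & Altschuler, 2025) and are necessary for high-order splitting integrators (Sheng, 1989). Our repeated walks implement a form of waveform relaxation (Lelarasmee et al., 1982). The lower bounds borrow from Drori & Shamir (2020) the use of noise in fresh coordinates to lift an iterate onto a plateau.

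## 2 THEORETICAL JUSTIFICATION

The objective is $f=\frac1J\sum_{j=1}^Jf_j$, where $f_j(w)=\mathbb E[F_j(w,\zeta_j)]$ and $f(w_0)-\inf f\le\Delta$. At iteration $n$, worker $j$ draws a fresh independent sample and computes an unbiased gradient $g_{n,j}=\nabla F_j(w_{n,j},\zeta_{n,j})$. A bar denotes the average over workers.

Schedules are deterministic and shared by the workers. We take $J\ge2$ and $2\le t\le N$, and the dimension is unrestricted. Asymptotic notation treats $L,\Delta,\sigma,B,G$ as constants.

**Assumption 1** (Smoothness). *Every $\nabla f_j$ is $L$-Lipschitz.*

**Assumption 2** (Variance and dissimilarity). *For all $w$ and $j$,*

$$\mathbb E\|\nabla F_j(w,\zeta_j)-\nabla f_j(w)\|^2\le\sigma^2,\qquad \frac1J\sum_{l=1}^J\|\nabla f_l(w)-\nabla f(w)\|^2\le B^2.$$

**Assumption 3** (Second moment). *For all $w$ and $j$, $\mathbb E\|\nabla F_j(w,\zeta_j)\|^2\le G^2$.*

Assumption 3, made in the source, implies the dissimilarity bound with $B=G$. Our convergence theorem does not need it, and our lower bounds hold even with it.

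### 2.1 PROOF OF THE CONVERGENCE OF DELAYED UPDATE WITH BACKWARD STEPS

**Delayed Update with Backward Steps**

1. Choose $\gamma>0$ and an integer $m\ge1$. Set $K=\lfloor t/2\rfloor$, $w_{0,j}=w_0$, and $\gamma_n=0$ for $n<0$.
2. Divide time into *blocks* of $t$ iterations and *cycles* of $m+1$ blocks. Each cycle uses the following stepsizes.
   - Blocks $1,\dots,m-1$: $K$ times $\gamma$, then $K$ times $-\gamma$, then one zero if $t$ is odd.
   - Block $m$: $K$ times $\gamma$, then zeros.
   - Block $m+1$: zeros.
3. **For** $n=0,\dots,N-1$, worker $j$ performs
$$w_{n+1,j}=w_{n,j}-\gamma_ng_{n,j}+\gamma_{n-t}\,(g_{n-t,j}-\overline{g_{n-t}}).\tag{1}$$
4. **Output** one of $x_0,\dots,x_{R-1}$ uniformly at random, where $x_r=\overline{w_{r(m+1)t}}$ and $R=\lfloor N/((m+1)t)\rfloor$.

With a constant stepsize, (1) is the update of the source, whose indexing calls the lag $t-1$. For any schedule, summing (1) gives

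$$w_{n,j}=w_0-\sum_{i<n,\ i\notin W_n}\gamma_i\,\overline{g_i}-\sum_{i\in W_n}\gamma_i\,g_{i,j},\tag{2}$$

where $W_n=\{i\ge0:n-t\le i<n\}$. Since a cycle ends with $t$ zero stepsizes, the next one starts with all workers at the same point and no correction pending.

Fix a cycle, condition on its past, and let $x$ be its starting point. Write

$$q=\gamma tL,\qquad\lambda=K\gamma,\qquad M=\|\nabla f(x)\|+B,$$

and suppose that $q\le1/(24m)$. Note that $L\lambda\le q/2$.

For a tuple $a=(a_1,\dots,a_J)$ let $\|a\|_*=(\frac1J\sum_j\mathbb E\|a_j\|^2)^{1/2}$. We identify a vector with the corresponding constant tuple. In this norm, the maps $a\mapsto\overline a$ and $a\mapsto a-\overline a$ are nonexpansive. The map $\Gamma(a)=(\nabla f_j(a_j))_j$ is $L$-Lipschitz, and $\|\Gamma(x)\|_*\le M$.

We first study noiseless forward walks that all start exactly at $x$. Set $a_i^0=0$, and for $1\le k\le m$ and $0\le i<K$ define

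$$p_0^k=x,\qquad a_i^k=\Gamma(p_i^k),\qquad p_{i+1}^k=p_i^k-\gamma\Big(a_i^k-a_i^{k-1}+\overline{a_i^{k-1}}\Big).\tag{3}$$

**Lemma 2.1.** *For all $k\le m$ and $i<K$,*

$$\|a_i^k\|_*\le1.1M,\qquad \big\|\overline{a_i^m}-\nabla f(x)\big\|\le q\|\nabla f(x)\|+2q^mM.$$

*Proof.* Let $p_0^\star=x$ and $p_{i+1}^\star=p_i^\star-\gamma\nabla f(p_i^\star)$. The number $\ell=L\max_{i\le K}\|p_i^\star-x\|$ satisfies $\ell\le\frac q2(\|\nabla f(x)\|+\ell)$. Hence $\ell\le q\|\nabla f(x)\|$.

Put $d_i^k=a_i^k-\Gamma(p_i^\star)$ and $\delta_k=\max_{i<K}\|d_i^k\|_*$. Then $\delta_0\le M+\ell\le(1+q)M$. Because $\overline{\Gamma(p_i^\star)}=\nabla f(p_i^\star)$, subtracting the two recursions gives

$$p_{i+1}^k-p_{i+1}^\star=p_i^k-p_i^\star-\gamma\Big(d_i^k-d_i^{k-1}+\overline{d_i^{k-1}}\Big).$$

Summing over $i$ and using smoothness, we get $\delta_k\le\frac q2(\delta_k+\delta_{k-1})$, so $\delta_k\le q\delta_{k-1}$. For $k\ge1$ it follows that

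$$\|a_i^k\|_*\le\delta_0+\delta_k\le(1+q)^2M\le1.1M.$$

The second claim follows from $\|\overline{a_i^m}-\nabla f(x)\|\le\ell+\delta_m$. □

The next lemma accounts for the noise and for the fact that a backward step does not exactly undo a forward step.

**Lemma 2.2.** *The cycle ends at $x^+=x-\lambda(\nabla f(x)+b)-\Xi$, where*

$$\mathbb E\,\Xi=0,\qquad\mathbb E\|\Xi\|^2\le\frac{2m\lambda\gamma\sigma^2}{J},\qquad\|b\|_*\le\frac14\|\nabla f(x)\|+\kappa,$$

*and $\kappa=2q^mB+5mL\gamma B+3mL\gamma\sigma\sqrt{mt}$.*

*Proof.* Number the positions in each block from $0$, and define reference directions $\hat g_n$ as follows.

- At position $i<K$ of block $k\le m$, take $a_i^k$.
- At position $K+i$ of block $k<m$, with $i<K$, take $a_{K-1-i}^k$.
- Elsewhere take zero.

Let $\hat w_n$ be obtained by running (1) from $x$ with $\hat g$ in place of $g$. The correction at any position comes from the same position of the preceding block. By (3), forward step $i$ of block $k$ therefore takes $p_i^k$ to $p_{i+1}^k$. Backward step $K+i$ takes $p_{K-i}^k$ to $p_{K-1-i}^k$. In particular, each of the first $m-1$ blocks returns exactly to $x$.

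Consecutive points of (3) are at most $2.2\gamma M$ apart by Lemma 2.1. Thus

$$\|\Gamma(\hat w_n)-\hat g_n\|_*\le2.2L\gamma M\qquad\text{whenever }\gamma_n\ne0.$$

Let $\xi_n=g_n-\Gamma(w_n)$. Let $\mu$ be the maximum of $\|\Gamma(w_n)-\hat g_n\|_*$ over the nonzero steps of the cycle; it is finite by Assumptions 1 and 2. With all sums restricted to the cycle, (2) gives

$$w_n-\hat w_n=-\sum_{i<n}\gamma_i\,\Pi_{n,i}\big(\xi_i+\Gamma(w_i)-\hat g_i\big),$$

where each $\Pi_{n,i}$ is the identity or the averaging map. The $\xi_i$ are martingale differences, and there are $(2m-1)K\le mt$ nonzero steps. Hence

$$\|w_n-\hat w_n\|_*\le\gamma\sigma\sqrt{mt}+mt\gamma\mu.$$

It follows that $\mu\le2.2L\gamma M+L\gamma\sigma\sqrt{mt}+mq\mu$. Since $mq\le1/24$,

$$\mu\le L\gamma\big(2.5M+1.5\sigma\sqrt{mt}\big).$$

Now $x^+=x-\sum_n\gamma_n\overline{g_n}$. Set $\Xi=\sum_n\gamma_n\overline{\xi_n}$. Its stated properties follow from the martingale property and the independence of the workers' samples.

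The reference directions cancel in the first $m-1$ blocks, so $\sum_n\gamma_n\overline{\hat g_n}=\gamma\sum_{i<K}\overline{a_i^m}$. Also $\sum_n|\gamma_n|\le2m\lambda$. Lemma 2.1 then gives

$$\|b\|_*\le q\|\nabla f(x)\|+2q^mM+2m\mu\le(q+2q^m+5mL\gamma)\|\nabla f(x)\|+\kappa.$$

As $t\ge2$, the coefficient in parentheses is at most $5.5/24<1/4$. □

**Theorem 2.3.** *Under Assumptions 1 and 2, let $\gamma\le1/(24mtL)$ and $N\ge(m+1)t$. Then*

$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x_r)\|^2\le\frac{36m\Delta}{\gamma N}+\frac{6mL\gamma\sigma^2}{J}+36(\gamma tL)^{2m}B^2+m^2\gamma^2L^2\big(225B^2+81mt\sigma^2\big).$$

*Proof.* Smoothness and Lemma 2.2 give, for one cycle,

$$\begin{aligned}
\mathbb Ef(x^+)-f(x)
&\le-\lambda\,\mathbb E\langle\nabla f(x),\nabla f(x)+b\rangle+L\lambda^2\,\mathbb E\|\nabla f(x)+b\|^2+L\,\mathbb E\|\Xi\|^2\\
&\le-\frac\lambda2\|\nabla f(x)\|^2+\frac\lambda2\mathbb E\|b\|^2+L\,\mathbb E\|\Xi\|^2\\
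&\le-\frac\lambda3\|\nabla f(x)\|^2+\lambda\kappa^2+\frac{2mL\lambda\gamma\sigma^2}{J}.
\end{aligned}$$

The second line uses polarization and $L\lambda\le1/2$. Summing over the cycles bounds the left side of the theorem by

$$\frac{3\Delta}{\lambda R}+3\kappa^2+\frac{6mL\gamma\sigma^2}{J}.$$

We have $K\ge t/3$ and $R\ge N/(4mt)$, so $\lambda R\ge\gamma N/(12m)$. To finish, bound $\kappa^2$ by three times the sum of the squares of its terms. □

**Corollary 2.3.1.** *Take $\gamma=\frac1{24mL}\min\{\sqrt{J/N},\,(tN)^{-1/3},\,1/t\}$. If $t\le N^{1/2-\eta}$, take $m=\lceil1/\eta\rceil$. For arbitrary $t$, take $m=\lceil\log N\rceil$. In either case the output $\hat x$ satisfies*

$$\mathbb E\|\nabla f(\hat x)\|^2=O\left(m^2\Big[\frac1{\sqrt{JN}}+\Big(\frac{\sqrt t}{N}\Big)^{2/3}+\frac tN\Big]\right).$$

*For fixed $\eta>0$, this is $O(1/\sqrt{JN})$ whenever $t\le N^{1/2-\eta}$ and $N\ge t^2J^3$.*

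*Proof.* Here $\gamma tL\le\frac1{24}\min\{1,(t^2/N)^{1/3}\}$, so $(\gamma tL)^{2m}\le1/N$ for both choices of $m$. The other terms follow by substitution. If $N<(m+1)t$, output $w_0$ and use $\|\nabla f(w_0)\|^2\le2L\Delta=O(mt/N)$. □

### 2.2 PROOF OF THE LOWER BOUNDS FOR DELAYED UPDATE

Now let $\gamma_0,\dots,\gamma_{N-1}$ be any real numbers, and let $w_0=0$. The letter $C$ denotes absolute constants. Call a problem *normalized* if it satisfies Assumptions 1–3 with $L,\Delta,\sigma,G\le C$ and $B=G$.

The next two lemmas apply to every iteration of the form (2), with $W_n\subseteq\{0,\dots,n-1\}$, such that

$$W_n\text{ contains all earlier indices of the block containing }n.\tag{4}$$

The first is the standard argument of splitting a chain between workers; compare Lu & De Sa (2021).

**Lemma 2.4.** *Some normalized problem has $\|\nabla f(\overline{w_n})\|^2\ge t/(3N)$ for all $n\le N$.*

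*Proof.* We use the function of Carmon et al. (2020); see Arjevani et al. (2023, equations (15)–(16) and Lemma 2). It is a sum $\ell_1(w_1)+\sum_{i=2}^T\ell_i(w_{i-1},w_i)$ on $\mathbb R^T$, where subscripts denote coordinates. It has three properties.

- Each $\ell_i$ and its first two derivatives are bounded by $C$.
- For $i\ge2$, $\ell_i$ vanishes when $|w_{i-1}|\le1/2$.
- The gradient of the sum has norm at least $1$ when $w_T=0$.

Take $T=\lceil N/t\rceil+1$ and exact gradients. Let

$$f_j(w)=\frac{\omega_j}{T}\sum_{i\equiv j\ (\mathrm{mod}\ 2)}\ell_i(\sqrt T\,w),$$

where $1/\omega_j\ge1/3$ is the fraction of workers with the parity of $j$. Each coordinate occurs in at most one summand of $f_j$, so the problem is normalized.

We claim that in the $k$-th block, gradients of workers $j\equiv k$ are supported on the first $k$ coordinates, and all other gradients on the first $k-1$. Argue by induction on time. By (4), a worker has received averaged gradients only from earlier blocks, so its iterate has the claimed support. The second property above and the worker's parity then give the same support for its next gradient.

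Thus coordinate $T$ of every $\overline{w_n}$ is zero, and $\|\nabla f(\overline{w_n})\|^2\ge1/T\ge t/(3N)$. □

The main construction is a slope that looks like a staircase to a worker who has drifted from the average. Fix three $C^\infty$ functions on $\mathbb R$.

- The function $\chi$ takes values in $[0,1]$, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- The function $s$ is $24$-periodic, with $|s'|\le1$ everywhere and $s'=1$ on the *flat set* $[-5,5]+24\mathbb Z$.
- The function $\psi$ has $\psi(u)-u$ periodic with period $24$, and $\psi'=0$ outside $[-1,1]+24\mathbb Z$.

For $\varepsilon>0$ and $\rho\ge0$ put

$$\alpha(u,v,\rho)=1-s'(u)\chi(v^2+\rho),\qquad\beta(u,v,\rho)=1-2\varepsilon v\,s(u)\chi'(v^2+\rho).$$

We always take $\varepsilon\le\varepsilon_0$, a small absolute constant. Then $0\le\alpha\le2$ and $1/2\le\beta\le3/2$. Define deterministic sequences by

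$$u_n=\sum_{i<n}\gamma_i\alpha_i,\qquad v_n=\frac1\varepsilon\sum_{i\in W_n}\gamma_i\beta_i,\qquad\rho_n=\frac1{\varepsilon^2}\sum_{i\in W_n}\gamma_i^2,\tag{5}$$

where $\alpha_i$ and $\beta_i$ are evaluated at $(u_i,v_i,\rho_i)$. Here $u_n$ will measure progress along the slope, $v_n$ the drift due to heterogeneity, and $\rho_n$ the squared drift due to noise.

**Lemma 2.5.** *Suppose that real numbers $H_0,\dots,H_{N-1}$ and an absolute constant $C_1$ satisfy*

$$|H_i|\le C_1\frac{\gamma_i^2}{J}\quad(i<N),\qquad\Big|\varepsilon^2u_n-\sum_{i<n}H_i\Big|\le C_1\quad(n\le N).\tag{6}$$

*Then some normalized problem has $\|\nabla f(\overline{w_n})\|=\varepsilon$ for all $n\le N$ and all realizations of the samples.*

*Proof.* **The objective.** Write $w=(x,y,z)$, where $x\in\mathbb R$, $y\in\mathbb R^2$, and $z$ has one coordinate $z_{i,j}$ for each worker $j$ and each $i$ with $\gamma_i\ne0$. With $r_{i,j}=|z_{i,j}/\gamma_i|$, define

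$$\begin{aligned}
Q(z)&=\sum_{i,j}\gamma_i^2\,\chi(2r_{i,j}-1),\\
P(z)&=\sum_{i,j}H_i\Big[\frac1J\chi(Jr_{i,j})+\Big(1-\frac1J\Big)\chi(2r_{i,j}-1)\Big],\\
h(w)&=-\varepsilon x+\varepsilon^2s(x/\varepsilon)\,\chi\Big(\frac{\|y\|^2+Q(z)}{\varepsilon^2}\Big).
\end{aligned}$$

The functions $P$ and $Q$ are smooth and separable. Their Hessians have norm at most $C$, by (6) in the case of $P$. Their gradients vanish on the grid

$$Z=\prod_{i,j}\{0,\pm\gamma_i/J,\pm\gamma_i\}.$$

The function $V=\|y\|^2+Q$ is nonnegative with $C$-Lipschitz gradient, so $\|\nabla V\|^2\le CV$. Derivatives of $\chi$ contribute to those of $h$ only where $V\le\varepsilon^2$. The chain rule therefore gives $\|\nabla h\|\le C\varepsilon$ and $\|\nabla^2h\|\le C$.

Next let $D(z)$ be a sum of one function per coordinate. Between consecutive grid values $a<b$ this function is

$$\tau\mapsto\frac{(b-a)^2}{4}\sin^2\frac{\pi(\tau-a)}{b-a},$$

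and beyond the extreme grid values it is the squared distance to the nearer one. Then $D$ vanishes on $Z$, has $C$-Lipschitz gradient, and satisfies $D\ge\operatorname{dist}(\cdot,Z)^2$. Hence $\|\nabla D\|$ and $\|\nabla P\|$ are at most $C$ where $D\le1$.

Fix a smooth compactly supported $\phi$ equal to the identity on $[-C_1-2,C_1+2]$. Let $e_1,\dots,e_J\in\mathbb R^2$ be unit vectors with sum zero, and set

$$f=\big(1-\chi(D)\big)\,\phi(h+P),\qquad f_j=f-\langle e_j,y\rangle.$$

The function $f$ vanishes where $D\ge1$. By the estimates above, $|f|$, $\|\nabla f_j\|$ and the Lipschitz constants of the $\nabla f_j$ are at most $C$.

**The noise.** The samples $\zeta_{i,j}$ are independent uniform signs. Define the *predicted position* of worker $j$ at time $n$ by $x=\varepsilon u_n$, $y=\varepsilon v_ne_j$, and

$$z_{i,l}=\begin{cases}-\gamma_i\zeta_{i,l}/J,&i<n,\ i\notin W_n,\\-\gamma_i\zeta_{i,j},&i\in W_n,\ l=j,\\0,&\text{otherwise.}\end{cases}$$

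As the signs vary, these positions form a finite set. For fixed $j$, the sets of two times $n<n'$ with nonzero stepsizes are disjoint, because $z_{n,j}$ is zero on the first and nonzero on the second.

There is therefore a smooth $b_j$ with $\|\nabla b_j\|\le C$ whose gradient on the set of each such time $n$ is the coordinate vector $\mathbf e_{n,j}$. To construct it, sum the functions

$$w\mapsto\langle\mathbf e_{n,j},w-p\rangle\big(1-\chi(\|w-p\|^2/\delta^2)\big)$$

over the predicted positions $p$, with $\delta$ small enough that the supports are disjoint. Put $F_j(w,\zeta)=f_j(w)+\zeta b_j(w)$. This problem is normalized.

**The trajectory.** At a predicted position of time $n$ we have $z\in Z$, $Q=\varepsilon^2\rho_n$ and $P=\sum_{i<n}H_i$. By (6), $|h+P|\le C_1+1$ there. So, if $\gamma_n\ne0$,

$$g_{n,j}=(-\varepsilon\alpha_n,\ -\beta_ne_j,\ \zeta_{n,j}\mathbf e_{n,j}).$$

Since $\sum_je_j=0$, equations (2) and (5) show by induction that all workers follow their predicted positions.

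At $\overline{w_n}$ we have $x=\varepsilon u_n$ and $y=0$. Moreover, $|z_{i,l}|$ equals $|\gamma_i|/J$ for $i<n$ and zero otherwise. Thus $z\in Z$, $Q=0$ and $P=\sum_{i<n}H_i$. Using (6) again, $\nabla f(\overline{w_n})=(-\varepsilon,0,0)$. □

**Theorem 2.6.** *Fix $L,\Delta,\sigma,G>0$ and $B=G$. There is $c>0$, independent of $J,t,N$, with the following property. For every real schedule, there is a problem satisfying Assumptions 1–3 on which update (1) surely has*

$$\min_{n\le N}\|\nabla f(\overline{w_n})\|^2\ge c\,\mathcal R(\sqrt t).$$

*If all stepsizes are nonnegative, the same holds with $\mathcal R(t)$.*

*Proof.* **Reductions.** Running a schedule $(\gamma_n)$ on $(c_0F_j)$ is the same as running $(c_0\gamma_n)$ on $(F_j)$. Taking $c_0>0$ small, we see that it suffices to construct normalized problems. It also suffices to treat the three terms of $\mathcal R(a)$ separately. Here $a=\sqrt t$ in general and $a=t$ for nonnegative schedules.

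Lemma 2.4 handles $t/N$. Let $\nu$ be either of the other two terms; we may assume $\nu>t/N$. Both terms satisfy $J\nu^2\le t/N$, so $J\nu<1$. Set

$$\varepsilon^2=\varepsilon_0^2\nu,\qquad\theta=J\varepsilon^2\le1.$$

By Lemma 2.5, it remains to verify (6).

**Long steps.** Call step $n$ *long* if $|\gamma_n|>\theta$, and *short* otherwise. Put $H_n=\varepsilon^2(\psi(u_{n+1})-\psi(u_n))$ for long steps and $H_n=0$ for short ones. A long step has $|H_n|\le C\varepsilon^2|\gamma_n|\le C\gamma_n^2/J$, as required.

**Short steps.** Call a short step *active* if $v_n^2+\rho_n<1$. An inactive short step leaves $\psi(u_n)$ unchanged. Indeed, if $u_n$ is in the flat set, then $\alpha_n=0$. Otherwise $u$ moves by at most $2$ and stays more than $3$ away from $24\mathbb Z$, where $\psi'=0$.

Let $S$ be the sum of $|\gamma_n|$ over the active steps. As $\psi(u)-u$ is bounded,

$$\Big|\varepsilon^2u_n-\sum_{i<n}H_i\Big|\le C\varepsilon^2(1+S).$$

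If $\nu=1/\sqrt{JN}$, then $\varepsilon^2S\le\varepsilon^2N\theta=NJ\varepsilon^4\le1$, and (6) holds.

For the remaining term, let $n$ be the last active step of a block. By (4) and $\rho_n<1$, the earlier steps of that block satisfy $\sum\gamma_i^2<\varepsilon^2$. Hence they satisfy $\sum|\gamma_i|\le\varepsilon\sqrt t$. If the schedule is nonnegative, then $v_n<1$ and $\beta_i\ge1/2$ give $\sum\gamma_i\le2\varepsilon$.

In either case a block contributes at most $2\varepsilon t/a+\theta$ to $S$. There are at most $2N/t$ blocks, so

$$\varepsilon^2S\le\frac{4N\varepsilon^3}{a}+\frac{2NJ\varepsilon^4}{t}\le6.$$

This proves (6). □

**Corollary 2.6.1.** *Under Assumptions 1–3 with $B=G$, consider the worst-case value of $\min_{n\le N}\mathbb E\|\nabla f(\overline{w_n})\|^2$ for update (1). Its infimum over nonnegative schedules is $\Theta(\mathcal R(t))$. Its infimum over real schedules lies between $\Omega(\mathcal R(\sqrt t))$ and $O(\mathcal R(\sqrt t)\log^2N)$, and is $\Theta(\mathcal R(\sqrt t))$ when $t\le N^{1/2-\eta}$ for fixed $\eta>0$.*

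*Proof.* Theorem 2.2 of the source bounds the average squared gradient norm by $O(1/(\gamma N)+\gamma/J+\gamma^2t^2)$ for constant $0<\gamma\le1/L$. Tuning $\gamma$ gives $O(1/\sqrt{JN}+(t/N)^{2/3})$.

Alternatively, take a positive step only when $2t$ divides $n$. The workers agree at those times, so this is SSGD with $\lceil N/(2t)\rceil$ steps. Its tuned error is $O(t/N+\sqrt{t/(JN)})$ (Ghadimi & Lan, 2013). Combine these two bounds with Corollary 2.3.1 and Theorem 2.6. □

The necessity of the thresholds in Section 1 follows from

$$\sqrt{JN}\,\mathcal R(a)\ge\min\big\{(a^4J^3/N)^{1/6},\sqrt t\big\}.$$

As $t\to\infty$, the SSGD rate requires $N=\Omega(t^4J^3)$ with nonnegative stepsizes and $N=\Omega(t^2J^3)$ with real ones.

### 2.3 PROOF OF THE LOWER BOUND FOR TEMPORALLY SPARSE UPDATE

**Temporally Sparse Update with a Schedule**

1. Start every worker at $w_0$.
2. **For** $n=0,\dots,N-1$, set $w_{n+1,j}=w_{n,j}-\gamma_ng_{n,j}$. If $t$ divides $n+1$, then replace all $w_{n+1,j}$ by their average.

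This is (2) with $W_n=\{i:t\lfloor n/t\rfloor\le i<n\}$, which satisfies (4). No correction arrives inside a block, so a backward walk that removes drift also removes progress. We express this through a nearly conserved quantity.

Write $X_n=(u_n,v_n,\rho_n)$ and

$$X_n'=X_n+\big(\gamma_n\alpha_n,\ \gamma_n\beta_n/\varepsilon,\ \gamma_n^2/\varepsilon^2\big).$$

By (5), $X_{n+1}=X_n'$, except that averaging resets the last two coordinates to zero.

**Lemma 2.7.** *There is a function $\Psi$ with $|\Psi(u,v,\rho)-\psi(u)|\le C\varepsilon$ whose increments $d_n=\Psi(X_n')-\Psi(X_n)$ satisfy $|d_n|\le C|\gamma_n|$. If $|\gamma_n|\le1$, then also $|d_n|\le C\gamma_n^2/\varepsilon$, and $d_n=0$ when $\rho_n\ge1$.*

*Proof.* For fixed $\rho\ge0$, consider the differential equation

$$\frac{du}{dv}=\varepsilon\,\frac{1-\chi(v^2+\rho)}{\beta(u,v,\rho)}.$$

Let $I(u,v,\rho)$ be the value at $v=0$ of the solution through $(u,v)$. The fraction on the right has derivatives of each order bounded uniformly in $\varepsilon\le\varepsilon_0$. It vanishes when $|v|\ge1$ or $\rho\ge1$.

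Apply smooth dependence on initial data and parameters over $v\in[-1,1]$. This gives $I=u+\varepsilon I_1$, where $I_1$ and its first two derivatives are bounded by $C$, and $I_1=0$ for $\rho\ge1$. Since $I$ is constant along solutions,

$$\big(1-\chi(v^2+\rho)\big)\,\partial_uI+\frac\beta\varepsilon\,\partial_vI=0.\tag{7}$$

Put $\Psi=\psi\circ I$. Then $|\Psi-\psi(u)|\le C\varepsilon$. The bound $|d_n|\le C|\gamma_n|$ follows from the boundedness of $I_1$ when $|\gamma_n|\ge\varepsilon$, and from its Lipschitz continuity otherwise.

Now let $|\gamma_n|\le1$. If $u_n$ is outside the flat set, then $u$ stays more than $3$ away from $24\mathbb Z$ during the step. For small $\varepsilon_0$ we have $|I-u|\le1$, so $d_n=0$.

If $u_n$ is in the flat set, then $\alpha_n=1-\chi(v_n^2+\rho_n)$. By (7), the first-order change of $I$ in the variables $(u,v)$ vanishes. The Taylor remainder and the change due to $\rho$ are each at most $C\varepsilon\cdot\gamma_n^2/\varepsilon^2$. If moreover $\rho_n\ge1$, then $u$ does not move and $I=u$ at both ends, so $d_n=0$. □

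**Theorem 2.8.** *In the setting of Theorem 2.6, for every real schedule there is a problem on which the temporally sparse update surely has*

$$\min_{n\le N}\|\nabla f(\overline{w_n})\|^2\ge c\,\mathcal R(t).$$

*Proof.* In Theorem 2.6, the reductions and the treatment of $t/N$ and $1/\sqrt{JN}$ used only (2) and (4). It remains to treat

$$\nu=\min\big\{(t/N)^{2/3},\sqrt{t/(JN)}\big\},$$

with $\varepsilon$ and $\theta\le1$ chosen as there. Put $H_n=\varepsilon^2d_n$ for long steps and $H_n=0$ for short ones. Lemma 2.7 gives $|H_n|\le C\gamma_n^2/J$.

Within a block, the only short steps that change $\Psi$ have $\rho_n<1$. The last of them changes it by at most $C\theta$. The earlier ones satisfy $\sum\gamma_n^2<\varepsilon^2$, so their absolute changes sum to at most $C\varepsilon$. The averaging at the end of the block preserves $u$, and hence changes $\Psi$ by at most $C\varepsilon$.

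Since $|\Psi-u|\le C$, for every $n\le N$ we obtain

$$\Big|\varepsilon^2u_n-\sum_{i<n}H_i\Big|\le C\varepsilon^2\Big(1+\frac Nt(\varepsilon+\theta)\Big)\le C.$$

Lemma 2.5 completes the proof. □

**Corollary 2.8.1.** *In the sense of Corollary 2.6.1, the optimal error of the temporally sparse update over all real schedules is $\Theta(\mathcal R(t))$.*

*Proof.* Theorem 2.4 of the source gives the same constant-stepsize bound for this update as its Theorem 2.2 gives for the delayed one. The two nonnegative schedules in Corollary 2.6.1 therefore match Theorem 2.8. □

For example, let $J$ be fixed and $t=N^p$ with $1/4<p<1/2$. Every schedule for the temporally sparse update, and every nonnegative schedule for the delayed update, has worst-case error $\Omega(N^{-2(1-p)/3})$. The delayed update with backward steps has error $O(N^{-1/2})$, which is polynomially smaller.
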